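\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,xspace}
\newcommand{\renyi}{R\'enyi\xspace}
\newcommand{\nosection}[1]{\vspace{4pt}\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\gen}{\mathrm{gen}(\mathcal{A},\mathcal{D})}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent\textbf{Proof:}}{\hfill$\square$\par\medskip}

\begin{document}
\title{Information Leakage of Stochastic Gradient Langevin Dynamics:\\
A Short Proof via Gaussian Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu et al.\ showed that removing one of $n$ training samples changes the output of Stochastic Gradient Langevin Dynamics (SGLD) by at most $\lambda L^2n^{-2}\sum_t\alpha_t$ in \renyi divergence of order $\lambda$, where $L$ bounds the gradients and $\alpha_t$ are the step sizes. The hard step, which they cite, is a closed-form estimate for the subsampled Gaussian mechanism. In this paper, we give a short proof of the whole theorem, that estimate included. We differentiate the divergence in the signal-to-noise ratio and bound the derivative by Chebyshev's association inequality for $\lambda\le2$ and by Minkowski's inequality for $\lambda>2$. The proof keeps the original constant, handles real orders and both directions of the divergence at once, and needs weaker conditions. The two generalization bounds of Wu et al.\ follow with their original constants.
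\end{abstract}

\section{Introduction}
How well a non-convex model generalizes depends on the algorithm that trained it, and Stochastic Gradient Langevin Dynamics (SGLD)~\cite{welling} is a standard test case for bounds that take the algorithm into account. Mou et al.~\cite{mou} obtained a bound of order $1/n$ for SGLD through \emph{stability}. Xu and Raginsky~\cite{xu} and Bu et al.~\cite{bu} developed a second route through \emph{mutual information}. Wu et al.~\cite{wu} observed that a single privacy statement serves both routes. Their main result (Theorem~1 of~\cite{wu}) bounds the \renyi divergence between the outputs of SGLD on two adjacent datasets.

The difficulty in that result lies in the one-dimensional inequality
\begin{equation}\label{eq:core}
D_\lambda\big((1-\tau)\N(0,\sigma^2)+\tau\N(1,\sigma^2)\,\big\|\,\N(0,\sigma^2)\big)\le 2\lambda\tau^2/\sigma^2,
\end{equation}
which holds in a suitable range of parameters. Convexity alone does not produce the square of the sampling ratio $\tau$, and this square is the source of the $1/n$ rate. Wu et al.\ expand the left side by the binomial theorem and then quote a lemma of Liang et al.~\cite{liang}. Other proofs of estimates of this kind cut the integral at a threshold and treat the bulk and the tail separately~\cite{bun,mtz,steinke}.

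In this paper, we prove the theorem with no expansion and no truncation. Specifically, we differentiate the left side of~\eqref{eq:core} with respect to $1/\sigma^2$. One integration by parts shows that the derivative is exactly $\lambda\tau^2/2$ times a ratio of two expectations. Since the factor $\tau^2$ is already in place, a crude bound on the ratio is enough, and textbook inequalities supply it in a few lines.

Besides being short, the argument gives slightly more. It bounds the reverse divergence at no extra cost. As $\tau\to0$, it also triples the admissible range of $\lambda$, and the new range is asymptotically the largest possible.

\section{Theoretical Framework}
\subsection{Preliminaries}
Let $S=\{z_i\}_{i=1}^n$ be a training set and $l(z,w)$ a loss with parameter $w\in\mathbb{R}^d$. We assume throughout that $\|\partial_wl(z,w)\|\le L$. When the samples are drawn independently from a distribution $\mathcal{D}$, the expected generalization error of an algorithm $\mathcal{A}$ with output $w$ is
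\[
\gen=\E\Big[L_{\mathcal{D}}(w)-\frac1n\sum_{i=1}^nl(z_i,w)\Big],
\qquad L_{\mathcal{D}}(w)=\E_{z\sim\mathcal{D}}\,l(z,w).
\]

\begin{definition}\textbf{(\renyi divergence).}
For densities $p,q$ and an order $\lambda>0$, $\lambda\ne1$, let
\[
D_\lambda(p\|q)=\frac{1}{\lambda-1}\log\int p^\lambda q^{1-\lambda}.
\]
We write $D_1$ for the Kullback--Leibler divergence.
\end{definition}
The proof of the main theorem uses two basic properties~\cite{erven}. First, $D_1=\lim_{\lambda\uparrow1}D_\lambda$. Second, passing from joint laws to marginals does not increase $D_\lambda$, for any $\lambda>0$. We also use Chebyshev's association inequality: if $g,h$ are nondecreasing functions of the same real random variable, $\rho\ge0$ is a weight, and the expectations are finite, then
\begin{equation}\label{eq:cheb}
\E[\rho g]\,\E[\rho h]\le\E[\rho gh]\,\E[\rho].
\end{equation}
This is the expansion of $\E[\rho\tilde\rho(g-\tilde g)(h-\tilde h)]\ge0$, where tildes denote an independent copy.

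\subsection{Privacy Leakage Analysis}
SGLD starts from a point $w_0$ whose law does not depend on the data. For $t=1,\dots,T$ it sets
\begin{equation}\label{eq:sgld}
w_t=w_{t-1}-\alpha_t\beta_t\sum_{i\in\B_t}\partial_wl(z_i,w_{t-1})+\eta_t,
\qquad\eta_t\sim\N(0,2\alpha_t\mathbf{I}).
\end{equation}
The mini-batch $\B_t$ contains each index independently with probability $\tau\in(0,1]$, and batches and noise are drawn afresh at each step. As in the proof in~\cite{wu}, the normalization $\beta_t$ is a fixed number with $0<\tau\beta_t\le1/n$. The usual choice is $\beta_t=1/b$ and $\tau=b/n$ for a batch size $b$. A drift that does not depend on the data, such as the gradient of a log-prior, can be added without affecting anything below.

Let $w'_t$ be the iterates on $S'=S\setminus\{z_n\}$, with the same $\tau,\alpha_t,\beta_t$. The signal-to-noise ratio of step $t$ is
\[
s_t=\frac{1}{\sigma_t^2}=\frac{\alpha_t\beta_t^2L^2}{2}.
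\]
Theorem~1 of~\cite{wu} inherits from Lemma~1 of that paper the conditions
\begin{equation}\label{eq:wu}
\sigma_t^2\ge0.53,\qquad
\lambda-1\le\frac23\sigma_t^2\log\frac{1}{\lambda\tau(1+\sigma_t^2)}
\qquad\text{for all }t.
\end{equation}
Section~\ref{sec:discussion} shows that the theorem is false without conditions of this kind, and also false without a fixed normalization.

The proof has two steps: (1) we bound the moments of the likelihood ratio of a single update; (2) we multiply these bounds along the run.

For step (1), let $Z\sim\N(0,1)$, and for $u\ge0$ and real $r$ put
\[
X_u=e^{\sqrt u\,Z-u/2},\qquad Y_u=1-\tau+\tau X_u,\qquad
\kappa(r,u)=\max\{r-2,0\}\,\tau\big(e^{(r+2)u/2}-1\big).
\]
At $u=1/\sigma^2$, the variable $Y_u$ is the likelihood ratio of the two laws in~\eqref{eq:core}. Note that $\E X_u^p=e^{p(p-1)u/2}$, that $\E Y_u=1$, and that $\kappa$ is nonnegative and nondecreasing in $u$.

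\begin{lemma}\label{lem:moment}\textbf{(Moments of the Likelihood Ratio)}
For every real $r\notin\{0,1\}$ and every $s\ge0$,
\[
\frac{\log\E Y_s^r}{r(r-1)}\le\frac{\tau^2}{2}(e^s-1)\,e^{\kappa(r,s)}.
\]
\end{lemma}
\begin{pf}
Write $X=X_u$, $Y=Y_u$ and $\varphi(x)=(1-\tau+\tau x)^r$. Gaussian integration by parts, $\E[Zh(Z)]=\E h'(Z)$, applied to $h(Z)=X\varphi'(X)$, gives\footnote{Since $\tau X\le Y\le1+X$, every integrand here is at most $ce^{c|Z|}$ in absolute value, locally uniformly in $u>0$. For $Y^r$ this holds down to $u=0$. This justifies the differentiation, the integration by parts, and continuity at $u=0$.}
\[
\frac{d}{du}\E\varphi(X)
=\E\Big[X\varphi'(X)\Big(\frac{Z}{2\sqrt u}-\frac12\Big)\Big]
=\frac12\E\big[X^2\varphi''(X)\big].
\]
Therefore
\begin{equation}\label{eq:derivative}
\frac{d}{du}\,\frac{\log\E Y^r}{r(r-1)}=\frac{\tau^2}{2}R,
\qquad R=\frac{\E[X^2Y^{r-2}]}{\E Y^r}.
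\end{equation}
As $Y_0=1$, it suffices to show that $R\le e^{u+\kappa(r,u)}$ and to integrate over $0\le u\le s$.

If $r\le2$, both $g=(X/Y)^2$ and $h=Y^{2-r}$ are nondecreasing in $X$. So~\eqref{eq:cheb} with $\rho=Y^r$ gives
\[
R\le\frac{\E X^2}{\E Y^2}\le e^u.
\]

If $r>2$, then $\E Y^r\ge1$. The weight $e^{-u}X^2=e^{2\sqrt uZ-2u}$ shifts the mean of $Z$ by $2\sqrt u$, which turns $X$ into $e^{2u}X$. Hence, by Jensen's and Minkowski's inequalities,
\begin{align*}
e^{-u}R\le\E\big(1-\tau+\tau e^{2u}X\big)^{r-2}
&\le\big\|1-\tau+\tau e^{2u}X\big\|_{r-1}^{r-2}\\
&\le\big(1-\tau+\tau e^{(r+2)u/2}\big)^{r-2}\le e^{\kappa(r,u)}.
\end{align*}
Here $\|\cdot\|_p$ is the $L^p$ norm, and we used $\|X\|_{r-1}=e^{(r-2)u/2}$ and $1+x\le e^x$.
\end{pf}

Step (2) is the usual argument behind the moments accountant~\cite{abadi,mironov}, with the conditioning on the rest of the batch that appears in~\cite{mtz}. We write it out for completeness.

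\begin{lemma}\label{lem:compose}\textbf{(Composition along the Run)}
Let $\lambda>0$ and $\epsilon_t=\frac{\tau^2}{2}(e^{s_t}-1)e^{\kappa(\lambda,s_t)}$. The \renyi divergence of order $\lambda$ between $p(w_T|S)$ and $p(w'_T|S')$, in either direction, is at most $\lambda\sum_{t=1}^T\epsilon_t$.
\end{lemma}
\begin{pf}
Put $\B'_t=\B_t\setminus\{n\}$. Let $P$ and $Q$ be the laws of the transcript $(w_0,\B'_1,w_1,\dots,\B'_T,w_T)$ when SGLD runs on $S$ and on $S'$. Given the earlier entries, $w_0$ and each $\B'_t$ have the same law under $P$ and $Q$. The entry $w_t$ has conditional law $\N(m_t,2\alpha_t\mathbf{I})$ under $Q$, with $m_t$ determined by the earlier entries. Under $P$, its mean is moved by $v_t=-\alpha_t\beta_t\partial_wl(z_n,w_{t-1})$ with probability $\tau$. Thus $dP/dQ=\prod_tf_t$, where
\[
f_t=1-\tau+\tau\exp\Big(\frac{\langle v_t,w_t-m_t\rangle}{2\alpha_t}-\frac{\|v_t\|^2}{4\alpha_t}\Big).
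\]
Under $Q$, given the entries before $w_t$, the factor $f_t$ has the law of $Y_u$ with $u=\|v_t\|^2/(2\alpha_t)\le s_t$.

Let $\lambda\ne1$ and $r\in\{\lambda,1-\lambda\}$. Then $r(r-1)=\lambda(\lambda-1)$ and $\kappa(r,u)\le\kappa(\lambda,s_t)$. By Lemma~\ref{lem:moment}, the conditional mean of $f_t^r$ is at most $e^{\lambda(\lambda-1)\epsilon_t}$ if $\lambda>1$, and at least this number if $\lambda<1$. Integrating out $t=T,\dots,1$ gives, in both cases,
\[
\frac{1}{\lambda-1}\log\E_Q\Big(\frac{dP}{dQ}\Big)^r\le\lambda\sum_{t=1}^T\epsilon_t.
\]
The left side is $D_\lambda(P\|Q)$ for $r=\lambda$ and $D_\lambda(Q\|P)$ for $r=1-\lambda$. Now pass to the marginal of the last iterate. The case $\lambda=1$ follows by letting $\lambda\uparrow1$.
\end{pf}

Lemma~\ref{lem:compose} holds for all values of the parameters. The main theorem follows from it by arithmetic.

\begin{theorem}\label{thm:main}
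Let $\lambda>0$. Assume~\eqref{eq:wu} or, more generally,
\begin{equation}\label{eq:ours}
s_t\le2\quad\text{and}\quad\kappa(\lambda,s_t)\le\tfrac15\qquad\text{for all }t.
\end{equation}
Then
\begin{equation}\label{eq:main}
D_\lambda\big(p(w_T|S)\,\|\,p(w'_T|S')\big)\le\frac{\lambda L^2}{n^2}\sum_{t=1}^T\alpha_t,
\end{equation}
and the same bound holds with the two distributions exchanged.
\end{theorem}
\begin{pf}
On $[0,2]$, convexity gives $e^s-1\le\frac{e^2-1}{2}s\le\frac{16}{5}s$. Also $e^{1/5}\le\frac54$. Under~\eqref{eq:ours} we therefore have $\epsilon_t\le2\tau^2s_t\le\alpha_tL^2/n^2$, and Lemma~\ref{lem:compose} gives the claim.

It remains to check that~\eqref{eq:wu} implies~\eqref{eq:ours}. We have $s=s_t\le1/0.53<2$, and $\kappa(\lambda,s)=0$ if $\lambda\le2$. For $\lambda>2$, the second condition in~\eqref{eq:wu} reads $\tau\le\frac{s}{\lambda(1+s)}e^{-3(\lambda-1)s/2}$, so
\[
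\kappa(\lambda,s)\le(\lambda-2)\tau e^{(\lambda+2)s/2}
\le\frac1\lambda\cdot(\lambda-2)s\,e^{-(\lambda-2)s}\cdot\frac{e^{s/2}}{1+s}
\le\frac12\cdot\frac1e\cdot1<\frac15.
\]
Here we used $xe^{-x}\le1/e$, and $e^{s/2}\le1+s$ on $[0,2]$, which again follows from convexity.
\end{pf}

\subsection{Stability-based Theory}
Generalization needs only the order $\lambda=1$. At this order~\eqref{eq:ours} reduces to $\sigma_t^2\ge1/2$, which is $\alpha_t\le4b^2/L^2$ when $\beta_t=1/b$. By symmetry, Theorem~\ref{thm:main} holds whichever sample is removed. We turn it into a bound on the error by the standard change of measure of~\cite{xu,bu}, applied to leave-one-out stability in the spirit of~\cite{feldman}. Recall that $U$ is $\nu$-subgaussian if $\log\E e^{\theta(U-\E U)}\le\theta^2\nu^2/2$ for all real $\theta$.

\begin{lemma}\label{lem:gen}\textbf{(From Stability to Generalization)}
Let $l(z,w)$ be $\nu$-subgaussian under $z\sim\mathcal{D}$ for every $w$. If $D_1(\mathcal{A}(S)\|\mathcal{A}(S\setminus\{z_i\}))\le\epsilon$ for all $S$ and $i$, then $|\gen|\le\nu\sqrt{2\epsilon}$.
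\end{lemma}
\begin{pf}
Fix $i$. Let $P$ and $Q$ be the joint laws of $(S,w)$ for $w\sim\mathcal{A}(S)$ and for $w\sim\mathcal{A}(S\setminus\{z_i\})$. Averaging the hypothesis over $S$ gives $D_1(P\|Q)\le\epsilon$. Put $\Delta=L_{\mathcal{D}}(w)-l(z_i,w)$. Under $Q$ the output is independent of $z_i$, so $\log\E_Qe^{\theta\Delta}\le\theta^2\nu^2/2$. The Donsker--Varadhan inequality $\E_Pg\le D_1(P\|Q)+\log\E_Qe^g$ then gives $\theta\,\E_P\Delta\le\epsilon+\theta^2\nu^2/2$ for all real $\theta$. Hence $|\E_P\Delta|\le\nu\sqrt{2\epsilon}$, and we average over $i$.
\end{pf}

For bounded losses we recover Theorem~2 of~\cite{wu}.

\begin{theorem}\label{thm:bounded}
Let $\mathcal{A}$ be SGLD with $\sigma_t^2\ge1/2$ for all $t$. If $|l|\le C$, then
\[
|\gen|\le\frac{\sqrt2\,LC}{n}\Big(\sum_{t=1}^T\alpha_t\Big)^{1/2}.
\]
\end{theorem}
\begin{pf}
By Hoeffding's lemma, a variable with values in $[-C,C]$ is $C$-subgaussian. Apply Lemma~\ref{lem:gen} with $\epsilon=L^2n^{-2}\sum_t\alpha_t$, as given by Theorem~\ref{thm:main}.
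\end{pf}

\subsection{Information-based Theory}
Theorem~3 of~\cite{wu} treats subgaussian losses by way of the mutual information between the output and one sample. Lemma~\ref{lem:gen} applies to such losses directly.

\begin{theorem}
Let $\mathcal{A}$ be SGLD with $\sigma_t^2\ge1/2$ for all $t$. If $l(z,w)$ is $\nu$-subgaussian under $z\sim\mathcal{D}$ for every $w$, then
\[
|\gen|\le\frac{\sqrt2\,\nu L}{n}\Big(\sum_{t=1}^T\alpha_t\Big)^{1/2}.
\]
\end{theorem}
\begin{pf}
Apply Lemma~\ref{lem:gen} with the same $\epsilon$ as in Theorem~\ref{thm:bounded}.
\end{pf}

\subsection{Discussion on Our Results}\label{sec:discussion}
The two examples below explain the hypotheses and play no part in the proofs. Both take $d=T=1$, $w_0=0$ and $l(z,w)=zw$ with $|z|\le L$, and we drop the index $t$.

\paragraph{A restriction on the order is necessary, and ours is asymptotically sharp.}
Let $z_n=L$, let the other samples be $0$, and let $\beta=1/(\tau n)$. Since $Y_s\ge\tau X_s$, for $\lambda>1$ the left side of~\eqref{eq:main} is
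\[
\frac{\log\E Y_s^\lambda}{\lambda-1}\ge\lambda\Big(\frac s2-\frac{\log(1/\tau)}{\lambda-1}\Big),
\]
while the right side is $2\lambda\tau^2s$. So~\eqref{eq:main} fails whenever $(\lambda-1)(1-4\tau^2)>2\sigma^2\log(1/\tau)$. For fixed $\sigma^2\ge1/2$ and $\tau\to0$, condition~\eqref{eq:ours} allows all orders up to $(2-o(1))\sigma^2\log(1/\tau)$. Condition~\eqref{eq:wu} allows at most $(\frac23+o(1))\sigma^2\log(1/\tau)$.

\paragraph{The normalization has to be fixed in advance.}
Wu et al.\ write $\beta_t=1/|\B_t|$, but their proof uses the same number with and without $z_n$, and it uses $\tau\beta_t\le1/n$. This reading is forced, because~\eqref{eq:main} fails if one divides by the realized size of a Poisson batch.

To see this, let $z_n=L$ and let the other samples be $-L$. Take $\lambda=2$, $\tau=1/20$, $b=\tau n$ and $\alpha=2b^2/L^2$. At batch size $b$ we have $\sigma=1$, and~\eqref{eq:wu} holds strictly. As $n\to\infty$, $|\B|/b\to1$ in probability. With the realized size, the law of $(w_1-\alpha L)/\sqrt{2\alpha}$ therefore tends to $(1-\tau)\N(0,1)+\tau\N(-2,1)$ on $S$ and to $\N(0,1)$ on $S'$. \renyi divergence is lower semicontinuous under weak convergence~\cite{erven}, so $\liminf D_2\ge\log(1+\tau^2(e^4-1))>0.1$. The right side of~\eqref{eq:main} is $4\tau^2=0.01$.

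\subsection{Comparisons with Previous Works}
Two lines of work are closest to ours: earlier proofs of~\eqref{eq:core}, and arguments that differentiate a divergence along a Gaussian flow.

In the first line, the proof in~\cite{wu} reduces to one dimension by quasi-convexity, translation, rotation and additivity. It then uses the binomial formula of~\cite{zhu,mtz}, which is written for integer orders, and relies on Lemma~3 of Liang et al.~\cite{liang} for the estimate itself. Lemma~\ref{lem:moment} replaces both the formula and the estimate.

Mironov et al.~\cite[Theorem~11]{mtz} prove~\eqref{eq:core} for real $\lambda>1$, assuming $\tau\le1/5$, $\sigma\ge4$ and two upper bounds on $\lambda$. They cut the integral at a threshold. The bulk is symmetrized and bounded by an inequality of Bun et al.~\cite{bun}, the tail is handled in three cases, and the reverse divergence needs a separate theorem. Their bound also follows from Lemma~\ref{lem:moment}. Indeed, their first restriction is $\lambda\le\frac12\sigma^2M-2\log\sigma$, where $M=\log(1+\frac{1}{\tau(\lambda-1)})$. With $s=\sigma^{-2}\le1/16$ it gives $(\lambda+2)s/2\le M/4$, so $\kappa(\lambda,s)\le(\lambda-1)\tau(e^M-1)/4=1/4$. Lemma~\ref{lem:moment} then yields~\eqref{eq:core} with constant $1$ in place of $2$.

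Steinke~\cite[Proposition~41]{steinke} applies Taylor's theorem below a threshold. His result covers general mechanisms, which ours does not. It gives up a factor $e$ in the second-order term, which is too much for the constant in~\eqref{eq:core} at $\sigma=1$. Birrell et al.~\cite{birrell} expand in $\tau$ and bound the remainder by sums of moments, aiming at numerical accounting.

From the second line we borrow the idea of differentiating. Equation~\eqref{eq:derivative} is a case of the heat equation, or of It\^o's formula. It is of the same kind as de Bruijn's identity and the I-MMSE relation~\cite{guo}. Mou et al.~\cite{mou} differentiate the Hellinger distance along diffusions that interpolate SGLD, and \renyi divergences are differentiated along Langevin flows in~\cite{vempala,chourasia}. Lemmas~\ref{lem:compose} and~\ref{lem:gen} are standard arguments, as noted above. The part that is new, to our knowledge, is the use of~\eqref{eq:derivative} to extract the subsampling factor $\tau^2$ at every order, together with the two bounds on $R$.

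\section{Related Work}
We add a few pointers on the two subjects that meet in Theorem~\ref{thm:main}.

\nosection{Generalization Bounds of SGLD}
After Mou et al.~\cite{mou}, Li et al.~\cite{li} obtained bounds of order $1/n$ that depend on the gradients along the trajectory. Their proof estimates the Kullback--Leibler divergence between Gaussian mixtures directly. Banerjee et al.~\cite{banerjee} extended the stability approach to noise from exponential families. These analyses work with the Hellinger distance or the Kullback--Leibler divergence, whereas the privacy statement of Theorem~\ref{thm:main} concerns higher orders as well.

\nosection{Privacy of Subsampled Mechanisms}
Abadi et al.~\cite{abadi} introduced moment accounting for noisy SGD and proved an asymptotic form of~\eqref{eq:core}. Mironov~\cite{mironov} formulated \renyi differential privacy and its composition rule. Amplification bounds for general mechanisms are given in~\cite{wang} for sampling without replacement and in~\cite{zhu} for Poisson sampling. For batches of fixed size with one sample replaced, see~\cite{birrell} and the recent work of Bok~\cite{bok}.

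\section{Conclusion}
We have proved the \renyi leakage bound of Wu et al.\ for SGLD, and its two consequences for generalization, with the original constants and under weaker conditions. The subsampling estimate at the center of the result comes down to one derivative and two short bounds on a ratio of expectations. Since Lemma~\ref{lem:moment} does not involve the loss, it applies equally to other Gaussian mechanisms with Poisson subsampling, such as DP-SGD.

\end{document}
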